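\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{booktabs}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{Short Proofs of Common-Center Geometry and Radial Certification for Energy-Form Full Conformal Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note simplifies the proofs of the two theorems of \citet{feng_2026} on response-only full conformal prediction (FullCP) with an energy-form score. The first theorem says that the exact region is star-shaped about a Fr\'echet minimizer. It follows here from the homogeneity of a quadratic form, without expanding any leave-one-out double sum. The second certifies a reconstruction of the region from finitely many rays, for power distances with $1<\beta<2$. Its original proof represents each comparison set as an intersection of supporting balls. That construction is replaced by a one-variable convexity estimate and Minkowski's inequality, which together move a conformal vote from one ray to another. Both theorems are obtained under their original hypotheses, and the proofs are self-contained. The resulting radial Lipschitz constant has a simpler formula than the original one, never exceeds it, and is strictly smaller when the sample contains three distinct points.
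\end{abstract}

\section{Introduction}
\label{sec:introduction}

A full conformal prediction (FullCP) region is determined by a vote. An observation supports a candidate response $t$ if, in the sample augmented by $t$, it is at least as nonconforming as the candidate. Exchangeability guarantees coverage for the set of sufficiently supported candidates \citep{shafer_vovk_2008}, but the shape of that set depends on the score.

\citet{feng_2026} described this shape for energy-form scores without covariates. Theorem~1 of that paper shows that the sets of candidates supported by the individual observations have a common point, and that the region is star-shaped about this point when those sets are convex. Theorem~2 shows that, for the dissimilarity $\|x-y\|^\beta$ with $1<\beta<2$, finitely many ray searches determine the region up to an explicit error. Most of the work lies in the Lipschitz estimate behind the second theorem \citep[Proposition~2 and Appendix~C]{feng_2026}. It passes through distance bounds for each observation, restricted strong convexity, tangent balls, normal cones, metric projection, the radial function of a ball, and order statistics.

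This note makes two simplifications. First, the score is a quadratic function of a residual measure, and leaving out the scored point only rescales that residual. The comparison identity and the common center can then be read from one formula. Second, the Lipschitz estimate is proved without examining the boundary of any set. If an observation supports both $c$ and $c+ru$, where $u$ is a unit vector, then it supports the intermediate point $c+su$ with a margin proportional to $s(r-s)$. Turning to another unit direction $v$ moves that point by $s\|u-v\|$. The vote therefore survives as soon as $r-s$ is a large enough multiple of $\|u-v\|$.

The scope is that of the original theorems. Ties, repeated observations, and centers on the boundary of a comparison set are all allowed. No statement about coverage or running time is added.

The theorem statements are due to \citet{feng_2026}, whose proofs appear to be the only earlier ones. The segment argument for star-shapedness, the curvature bound for a single power distance, and the final envelope and Hausdorff steps are retained from there and proved again below. The envelopes go back to \citet{mcshane_1934} and \citet{whitney_1934}. The quadratic structure of kernel scores is standard \citep{gneiting_raftery_2007}, and \citet{shafer_vovk_2008} note the rescaling of a deleted residual when the score is the distance to the mean. Differentiating twice and bounding a negative moment is a known route to the uniform convexity of $L^p$ \citep{ball_carlen_lieb_1994,carlen_2017}. Using the convexity margin along a chord to absorb a displacement is the usual way to show that a sublevel set is strongly convex; see \citet[Theorem~12]{journee_2010} and \citet[Section~5]{garber_hazan_2015}. The contribution is to apply these ideas directly to conformal votes. No result of these papers is assumed in the proofs.

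Section~\ref{sec:geometry} proves the common-center theorem, and Section~\ref{sec:power} introduces the radial functions for power distances. Section~\ref{sec:certified} proves the reconstruction theorem. Section~\ref{sec:limitations} comments on the constant and the range of $\beta$, and Section~\ref{sec:discussion} compares the arguments with the original ones.

\section{Common-Center Geometry by Rescaling}
\label{sec:geometry}

Fix $m,d\ge1$, observations $y_1,\ldots,y_m\in\mathbb R^d$, and a function $\rho:\mathbb R^d\times\mathbb R^d\to\mathbb R$. The energy-form score of a finitely supported probability measure $P$ at a point $y$ is
\[
S_\rho(P,y)=\int\rho(x,y)\,dP(x)-\frac12\iint\rho\,dP\,dP.
\]
Given a candidate $t$, write $(x_1,\ldots,x_{m+1})=(y_1,\ldots,y_m,t)$ and set
\[
P_t=\frac1{m+1}\sum_{l=1}^{m+1}\delta_{x_l},
\qquad
P_{-i,t}=\frac1m\sum_{l\ne i}\delta_{x_l},
\qquad
\alpha_i(t)=S_\rho(P_{-i,t},x_i).
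\]
The candidate's own score is $\alpha(t)=\alpha_{m+1}(t)$. Observation $j\le m$ votes for the points of its comparison set
\[
I_j=\{t:\alpha_j(t)\ge\alpha(t)\},
\]
and $N(t)$ denotes the number of votes for $t$. Since $N(t)$ is an integer, the FullCP region is
\[
\Gamma^\varepsilon
=\left\{t:\frac{1+N(t)}{m+1}>\varepsilon\right\}
=\{t:N(t)\ge k\},
\qquad
k=\lfloor(m+1)\varepsilon\rfloor.
\]
Assume $1\le k\le m$ throughout, as the other thresholds give $\mathbb R^d$ or the empty set. Finally, put
\[
F(t)=\sum_{i=1}^m\rho(t,y_i),
\qquad
G_j(t)=\sum_{i\ne j}\rho(t,y_i),
\qquad
d_j=G_j(y_j).
\]

\begin{theorem}[Common-center geometry; Feng's Theorem 1]
\label{thm:center}
Let $\rho$ be symmetric, with $\rho(x,x)=q$ for all $x$.
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item For all $j$ and $t$,
\[
\alpha_j(t)-\alpha(t)=\frac{m+1}{m^2}\,[d_j-G_j(t)],
\qquad\text{so that}\qquad
I_j=\{t:G_j(t)\le d_j\}.
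\]
\item If also $\rho\ge q$ everywhere and $c$ minimizes $F$, then $c$ lies in every $I_j$.
\item If, further, each $I_j$ is convex, then $\Gamma^\varepsilon$ is star-shaped about $c$.
\end{enumerate}
\end{theorem}

\begin{proof}
The quadratic form $Q(\nu)=-\frac12\iint\rho\,d\nu\,d\nu$ satisfies $S_\rho(P,y)=\frac q2+Q(P-\delta_y)$. Since
\[
P_{-i,t}-\delta_{x_i}=\frac{m+1}m\,(P_t-\delta_{x_i}),
\]
differences of leave-one-out scores are $(\frac{m+1}m)^2$ times the corresponding differences of scores under the single measure $P_t$. Up to a term independent of $y$, the score $S_\rho(P_t,y)$ equals $[F(y)+\rho(t,y)]/(m+1)$. Hence
\begin{equation}
\label{eq:difference}
\frac{m^2}{m+1}\,[\alpha_j(t)-\alpha(t)]
=[F(y_j)-F(t)]+[\rho(t,y_j)-q].
\end{equation}
The right side is $d_j-G_j(t)$, which proves (i). Both of its brackets are nonnegative at $t=c$, which proves (ii). Under (iii), a vote for $t$ is thus a vote for all of $[c,t]$, so $N\ge N(t)$ on that segment.
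\end{proof}

Only the homogeneity $Q(a\nu)=a^2Q(\nu)$ is used, so no definiteness assumption on $\rho$ is needed.

\section{Power Distances and Radial Functions}
\label{sec:power}

From now on let $\rho(x,y)=\|x-y\|^\beta$, with the Euclidean norm.

\begin{corollary}[Star-shapedness for power distances]
\label{cor:power}
For $\beta\ge1$, the function $F$ has a minimizer, and $\Gamma^\varepsilon$ is closed and star-shaped about every minimizer. If $m\ge2$, then $\Gamma^\varepsilon$ and all the $I_j$ are compact.
\end{corollary}

\begin{proof}
The function $F$ is continuous and tends to infinity with $\|t\|$. Each $G_j$ is continuous and convex, and it also tends to infinity when $m\ge2$. Apply Theorem~\ref{thm:center} with $q=0$, and note that $\Gamma^\varepsilon$ is a finite union of $k$-fold intersections of the $I_j$.
\end{proof}

In dimension one the region is therefore a nonempty closed interval. The case $\beta=1$ is Feng's interval property for the empirical continuous ranked probability score.

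Let $m\ge2$, and call any point $c\in\bigcap_jI_j$ a \emph{common center}. The proof of Theorem~\ref{thm:center}(iii) applies to every such point, whether or not it minimizes $F$. Fix one, and for $u\in\mathbb S^{d-1}$ define
\[
R_j(u)=\max\{r\ge0:c+ru\in I_j\},
\qquad
R_\varepsilon(u)=\max\{r\ge0:c+ru\in\Gamma^\varepsilon\}.
\]
For a nonnegative function $R$ on the sphere, write
\[
\Gamma[R]=\{c+ru:u\in\mathbb S^{d-1},\ 0\le r\le R(u)\}.
\]
Compactness and star-shapedness give $\Gamma^\varepsilon=\Gamma[R_\varepsilon]$.

\section{Certified Reconstruction by Vote Transfer}
\label{sec:certified}

In this section $m\ge2$, $1<\beta<2$, and $c$ is any common center. Set
\[
r_j=\left(\frac{d_j}{m-1}\right)^{1/\beta},
\qquad
L_j=\frac{2r_j}{\beta-1},
\qquad
L_*=\max_jL_j.
\]

\subsection{Moving a vote between rays}

\begin{proposition}[Vote transfer]
\label{prop:transfer}
Let $u,v\in\mathbb S^{d-1}$. If $c+ru\in I_j$ and $0\le s\le r-L_j\|u-v\|$, then $c+sv\in I_j$.
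\end{proposition}

\begin{proof}
If $d_j=0$, then $I_j=\{c\}$ and $r=s=0$. Otherwise translate and rescale so that $c=0$ and $r_j=1$; the quantities $r$, $s$, and $L_j$ all scale as lengths. With $Y$ drawn uniformly from the list $(y_i)_{i\ne j}$,
\[
I_j=\{t:\E\|t-Y\|^\beta\le1\}.
\]
For $0\le\tau\le r$, put $W=\|\tau u-Y\|$ and $g(\tau)=\E W^\beta$. Then $g\le1$ because $I_j$ is convex, and $g$ is continuously differentiable because $\beta>1$. Except at the finitely many $\tau$ for which $\tau u$ is an observation,
\begin{align*}
g''(\tau)
&=\beta\,\E\left[W^{\beta-2}-(2-\beta)W^{\beta-4}(\tau-u^\top Y)^2\right]\\
&\ge\beta(\beta-1)\,\E W^{\beta-2}
\ \ge\ \beta(\beta-1)\,g(\tau)^{(\beta-2)/\beta}
\ \ge\ \beta(\beta-1).
\end{align*}
The three inequalities use, in order, $|\tau-u^\top Y|\le W$, Jensen's inequality for the convex function $z\mapsto z^{(\beta-2)/\beta}$, and $g\le1$.

Thus $g(\tau)+\frac12\beta(\beta-1)\tau(r-\tau)$ has a continuous nondecreasing derivative. It is convex and at most $1$ at both ends of $[0,r]$, so it is at most $1$ at $s$. With $\eta=\frac12(\beta-1)s(r-s)$, this and Bernoulli's inequality give
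\[
0\le g(s)\le1-\beta\eta\le(1-\eta)^\beta.
\]
The hypothesis on $s$ gives $s\|u-v\|\le\eta$. By Minkowski's inequality,
\[
\left(\E\|sv-Y\|^\beta\right)^{1/\beta}
\le g(s)^{1/\beta}+s\|u-v\|
\le(1-\eta)+\eta=1.
\qedhere
\]
\end{proof}

Feng's certificate uses a different constant, which is needed here only to recover the original statement. It is $\widetilde L=\max_j\widetilde\ell_j$, where $\widetilde\ell_j=0$ if $d_j=0$ and otherwise
\[
\widetilde\ell_j
=\frac2{\beta-1}\,
\frac{\sum_{i\ne j}U_{ij}^{\beta-1}}{\sum_{i\ne j}U_{ij}^{\beta-2}},
\qquad
U_{ij}=\min\left\{r_j+\|\mu_{-j}-y_i\|,\ d_j^{1/\beta}\right\},
\]
with $\mu_{-j}$ the mean of $(y_i)_{i\ne j}$.

\begin{corollary}[Radial Lipschitz bounds]
\label{cor:lipschitz}
With respect to the distance $\|u-v\|$ on the sphere,
\[
\operatorname{Lip}(R_j)\le L_j\le\widetilde\ell_j,
\qquad
\operatorname{Lip}(R_\varepsilon)\le L_*\le\widetilde L.
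\]
\end{corollary}

\begin{proof}
Take $r=R_\varepsilon(u)$ and $s=r-L_*\|u-v\|$. If $s\ge0$, Proposition~\ref{prop:transfer} makes every vote for $c+ru$ a vote for $c+sv$, so $R_\varepsilon(v)\ge s$. The same inequality is trivial if $s<0$. Exchanging $u$ and $v$ gives the bound for $R_\varepsilon$, and the argument for $R_j$ is the same with a single vote. Finally, $U_{ij}\ge r_j$, so $U_{ij}^{\beta-1}\ge r_jU_{ij}^{\beta-2}$ and $\widetilde\ell_j\ge L_j$ when $d_j>0$. Both constants vanish when $d_j=0$.
\end{proof}

\subsection{Envelopes from finitely many directions}

Suppose that searches along $u_1,\ldots,u_n\in\mathbb S^{d-1}$, $n\ge1$, return brackets $a_\ell\le R_\varepsilon(u_\ell)\le b_\ell$ with $b_\ell-a_\ell\le\delta$. Let $h=\sup_{u\in\mathbb S^{d-1}}\min_\ell\|u-u_\ell\|$. For a constant $L$, define
\[
\underline R(u)=\max\Bigl\{0,\ \max_\ell\bigl[a_\ell-L\|u-u_\ell\|\bigr]\Bigr\},
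\qquad
\overline R(u)=\min_\ell\bigl[b_\ell+L\|u-u_\ell\|\bigr].
\]

\begin{theorem}[Certified radial envelopes]
\label{thm:envelopes}
For every $L\ge L_*$,
\[
\underline R\le R_\varepsilon\le\overline R
\quad\text{on }\mathbb S^{d-1},
\qquad
\|\overline R-\underline R\|_\infty\le\delta+2Lh.
\]
In particular this holds for $L=\widetilde L$, which is Feng's Theorem~2.
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:lipschitz}, the nonnegative number $R_\varepsilon(u)$ lies within $L\|u-u_\ell\|$ of $[a_\ell,b_\ell]$ for each $\ell$. This is the first assertion. If $u_\ell$ is a sampled direction nearest to $u$, then $\overline R(u)\le b_\ell+Lh$ and $\underline R(u)\ge a_\ell-Lh$. Subtraction gives the second.
\end{proof}

\subsection{Inner and outer regions}

\begin{corollary}[Set inclusions and Hausdorff error]
\label{cor:sets}
For $L\ge L_*$,
\[
\Gamma[\underline R]\subseteq\Gamma^\varepsilon\subseteq\Gamma[\overline R],
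\]
and any two functions $R,R'$ among $\underline R,R_\varepsilon,\overline R$ satisfy
\[
d_H(\Gamma[R],\Gamma[R'])\le\|R-R'\|_\infty\le\delta+2Lh.
\]
\end{corollary}

\begin{proof}
A point $c+ru\in\Gamma[R]$ is within $|R(u)-R'(u)|$ of $c+\min\{r,R'(u)\}u\in\Gamma[R']$, and likewise with $R$ and $R'$ exchanged. The rest follows from Theorem~\ref{thm:envelopes}.
\end{proof}

\section{Size of the Constant and Endpoint Limitations}
\label{sec:limitations}

If the points $(y_i)_{i\ne j}$ do not all coincide, then $m\ge3$, $d_j>0$, and one of them differs from $\mu_{-j}$. For that point $U_{ij}>r_j$, so $L_j<\widetilde\ell_j$. Hence $L_*<\widetilde L$ whenever the sample contains three distinct points. The size of the improvement on Feng's numerical designs has not been measured.

The factor $2/(\beta-1)$ is not claimed to be optimal, but for arbitrary common centers it cannot be replaced by a number below $2$. To see this, take $d\ge2$, $m=k=2$, $y_1=c=0$, and $y_2=e_1$. Then $r_1=r_2=1$, the region is the intersection of the unit balls about $0$ and $e_1$, and
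\[
R_\varepsilon(u)=\min\bigl\{1,\max\{0,2e_1^\top u\}\bigr\}
\]
has Lipschitz constant $2$.

The proof of Proposition~\ref{prop:transfer} also works at $\beta=2$, where this example attains the bound. At $\beta=1$ the margin $\eta$ vanishes, and the radial function can be discontinuous \citep[Appendix~A]{feng_2026}.

\section{Discussion}
\label{sec:discussion}

The original proof of Theorem~\ref{thm:center} is already short, so the gain there is modest. It splits two leave-one-out double sums into blocks and subtracts them. After rescaling, all points are scored against the same measure and the double sum never has to be evaluated. Formula~\eqref{eq:difference} also displays the two hypotheses for the common center as its two summands.

The main saving is in Theorem~\ref{thm:envelopes}. Table~\ref{tab:comparison} lists the steps of the original regularity proof and what takes their place.

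\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.52\linewidth}p{0.40\linewidth}}
\toprule
Step in \citet[Appendix~C]{feng_2026} & Present argument\\
\midrule
Enclosing ball and distance bounds $U_{ij}$ & One use of Jensen's inequality\\
Gradient bound on $I_j$ & Minkowski's inequality\\
Hessian eigenvalues and restricted strong convexity & One scalar second derivative\\
Nonvanishing gradient on the boundary & Not needed\\
Tangent balls and their uniformization & Not needed\\
Normal cones, projection, and exact ball intersection & Not needed\\
Radial exit of a ball and its Lipschitz constant & Not needed\\
Infima of Lipschitz families & Not needed\\
Stability of radial order statistics & All votes are transferred together\\
\bottomrule
\end{tabular}
\caption{The two proofs of radial regularity.}
\label{tab:comparison}
\end{table}

The two theorems now end in the same way. Moving a candidate toward the center loses no vote, which gives star-shapedness. For $1<\beta<2$, moving it toward the center by at least $L_*\|u-v\|$ while turning from $u$ to $v$ also loses no vote, which gives the certificate.

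\end{document}
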